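\documentclass[a4paper,11pt]{article}
\usepackage{amsmath,amssymb,amsthm,parskip}
\usepackage[authoryear,round]{natbib}

\newtheorem{thm}{Theorem}
\newtheorem{prop}{Proposition}
\newtheorem{lem}{Lemma}
\theoremstyle{definition}
\newtheorem{defn}{Definition}
\newtheorem{rmk}{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prb}{\mathbb{P}}
\newcommand{\Jop}{\mathcal{J}}
\newcommand{\Err}{\mathcal{E}}
\newcommand{\Tind}{\Theta_{\mathrm{ind}}}
\newcommand{\Tdep}{\Theta_{\mathrm{dep}}}
\newcommand{\TV}{\operatorname{TV}}
\newcommand{\conv}{\operatorname{conv}}
\newcommand{\dv}{\operatorname{div}}
\newcommand{\re}{\operatorname{Re}}

\title{Limits to drift estimation for discretely observed jump diffusions with macroscopic jumps}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study how fast the drift of a jump diffusion with unit diffusion coefficient can be learned from $n$ observations at a fixed time step, when the jump law is unknown but the jump sizes lie in a known, regular compact set $J$ that excludes the origin.
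For an Ornstein--Uhlenbeck drift of unknown level and state-independent jumps, the optimal rate is $\exp\{-(V+o(1))\log n/\log\log n\}$, where $V$ is the logarithm of the Siciak extremal function of $J$ at the origin.
For state-dependent jumps we consider gradient drifts that are unknown in a large ball, with jumps damped far outside it.
If the origin is interior to the convex hull of $J$, then no estimator or posterior converges uniformly faster than a fixed power of $1/\log n$.
If the jump intensity is small relative to the sampling frequency, then a logarithmic rate is attainable for every such $J$, and $\exp(-c\sqrt{\log n})$ is attainable when the origin lies outside the convex hull.
These bounds limit how far the weak posterior consistency theorem of Koskela, Span\`o and Jenkins can be strengthened.
\end{abstract}

\section{Introduction}

A unit jump diffusion on $\R^d$ combines a drift, standard Brownian noise and jumps. It solves
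\begin{equation}\label{sde}
dX_t=b(X_t)\,dt+dW_t+c(X_{t-},dZ_t),
\end{equation}
where a jump $z$ of the L\'evy process $Z$ displaces $X$ by $c(X_{t-},z)$.
Here the L\'evy measure $M$ of $Z$ will always be finite.
Writing $\nu(x,\cdot)$ for the image of $M$ under $c(x,\cdot)$, the generator is
\begin{equation}\label{gen}
Lf(x)=\tfrac12\Delta f(x)+b(x)\cdot\nabla f(x)+\int\{f(x+z)-f(x)\}\,\nu(x,dz).
\end{equation}

\begin{rmk}
Jumps are not compensated in \eqref{gen}, so $b$ is the drift between jumps.
For jumps of norm greater than one this agrees with the usual truncation convention.
\end{rmk}

Suppose that the stationary process is observed at times $0,\delta,\ldots,n\delta$, with $\delta>0$ fixed, and that both $b$ and $\nu$ are unknown.
\citet{KSJ} proved posterior consistency for this problem under uniform Lipschitz and prior mass conditions, extending results of \citet{MZ} and \citet{GS} for continuous diffusions.
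Their topology is a weak one, defined through the transition operator $P_\delta$, and they leave open the questions of stronger topologies and of rates.
Their explicit priors confine the jump sizes to a compact set $J$ with $0\notin J$.
Such jumps are easy to tell from a drift on a continuous record, so one might hope to recover at least the drift at a polynomial rate.

Related models give some support to this hope.
Without jumps, polynomial rates hold at fixed $\delta$ for scalar reflected diffusions \citep{GHR,NS}; see \citet{Nickl} for a multidimensional reversible model.
When $\delta\to0$, jumps can be filtered out and the drift estimated efficiently \citep{GLM}.
A recent nonparametric treatment is \citet{NO}, whose minimax lower bound holds the jump mechanism fixed.
The closest work at fixed $\delta$ concerns L\'evy processes with a Gaussian part.
There the rates over finite smoothness classes are logarithmic \citep{NR,Gug09}, and rates of the form $\exp(-c\sqrt{\log n})$ are known for analytic L\'evy densities \citep{Gug12}.
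Those classes allow arbitrarily small jumps and have no state dependence.
We know of no earlier result that determines what is gained from a gap between $J$ and the origin.

We prove two results.
The first concerns the drift $b(x)=\theta-x$ and a L\'evy measure that does not depend on the state.
Although $\theta$ is finite dimensional, its optimal rate is
\[
n^{-(V+o(1))/\log\log n},
\]
where $V\in(0,\infty)$ is a potential-theoretic constant of $J$ that does not depend on $\delta$.
Whatever the prior, the posterior can improve on this constant only at a meagre set of parameters.

The second result concerns state-dependent jumps, in a class of gradient drifts that are unknown in a large ball and with jumps damped far outside that ball.
Here the rate depends on whether successive jumps can cancel.
If $0$ is interior to the convex hull $\conv J$, then only logarithmic rates are possible, however rare the jumps and however far $J$ is from the origin.
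If $0\notin\conv J$ and the jump intensity is small enough to exclude aliasing, then the rate $\exp(-c\sqrt{\log n})$ is attainable.
In both cases $P_\delta$ itself can be estimated at a polynomial rate.

The first proof uses the duality between moment matching and polynomial approximation, and the Hermite expansion of Gaussian mixtures, as developed by \citet{CL}, \citet{WY19,WY20} and \citet{PW}.
Its estimator uses the empirical characteristic function, as in the work on L\'evy processes cited above.
The main new construction is in the second lower bound.
Small, rapid oscillations of $\nu(x,\cdot)$ in $x$ copy the values of $P_tf$ near the landing point of a jump into its high frequencies near the starting point.
Along a cycle of jumps, these copies allow macroscopic jumps to imitate a derivative, with exponentially small error and at polynomial cost.

Section \ref{models} defines the two parameter spaces and records the regularity that we need.
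Sections \ref{indep} and \ref{dep} treat state-independent and state-dependent jumps.
Section \ref{examples} gives examples, and Section \ref{discussion} describes what remains open.

\section{Jump diffusions with macroscopic jumps}\label{models}

Throughout, $J\subset\R^d\setminus\{0\}$ is a non-empty compact set which is \emph{regular}, in the sense that it is a union of congruent copies of one non-degenerate closed parallelepiped.
Finite unions of closed boxes, balls and spherical shells are regular.
Put $r_-:=\min_J|z|$ and $r_+:=\max_J|z|$, and let $B(x,r)$ denote a closed ball.
Positive constants $C,c$ may change from line to line, and may depend on $\delta$ and on the parameter space.

\begin{defn}\label{def_ind}
Fix $\Lambda>0$. The space $\Tind$ consists of the pairs
\[
b(x)=\theta-x,\qquad \nu(x,dz)=m(z)\,dz,
\]
with $|\theta|\le1$, $m\in C(J)$ and $0\le m\le\Lambda$.
It is complete for the metric $|\theta-\theta'|+\|m-m'\|_\infty$.
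\end{defn}

The members with $m>0$ satisfy Definition 1 of \citet{KSJ}, with $c(x,z)=z$.

\begin{defn}\label{def_dep}
Fix $\Lambda>0$, $K\ge3$ and $R\ge2r_+$, and let $\zeta(x):=\min\{1,2R/|x|\}$.
The space $\Tdep$ consists of the pairs $(b,\nu)$ such that
\begin{enumerate}
\item $b=-\nabla\Phi$ is $K$-Lipschitz, and $\Phi(x)=|x|^2/2$ for $|x|\ge R$;
\item $\nu(x,\cdot)$ is the image of $m(x,z)\,dz$ under $z\mapsto\zeta(x)z$, where $m:\R^d\times J\to[0,\Lambda]$ is $K$-Lipschitz and does not depend on $x$ for $|x|\ge R$.
\end{enumerate}
\end{defn}

Thus every jump from $B(0,2R)$ has its size in $J$.
The known factor $\zeta$ serves to make the jump part of $L$ bounded on Gaussian $L^2$.
The process is constructed by thinning a Poisson process of proposed jumps, of rate $\Lambda|J|$.

Let $\gamma:=N(0,I/2)$ and $H:=L^2(\gamma)$, and let $H^1$ be the corresponding Sobolev space.
For $\vartheta=(b,\nu)\in\Tdep$ let $\mu$ be the probability measure proportional to $e^{-2\Phi}dx$.
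Since $\Phi-|x|^2/2$ is uniformly bounded, the norms of $L^p(\mu)$ and $L^p(\gamma)$ are uniformly equivalent.
Write $L=A+\Jop$, where $A=\frac12\Delta+b\cdot\nabla$, and set
\[
\omega:=\sup_{\vartheta\in\Tdep}\|\Jop\|_{L^2(\mu)\to L^2(\mu)}.
\]

\begin{prop}\label{reg}
We have $\omega\le C(J,R,K)\Lambda$, and the following hold uniformly over $\Tdep$.
\begin{enumerate}
\item[(a)] $P_t$ extends holomorphically to $\re t>0$, with norm at most $e^{\omega|t|}$ on $L^2(\mu)$.
\item[(b)] For $0<t\le\delta$, $\|P_t\|_{H\to H^1}\le Ct^{-1/2}$ and $\|\nabla P_tf\|_\infty\le Ct^{-1/2}\|f\|_\infty$.
\item[(c)] The trace norm of $P_\delta$ on $H$ is at most $C$. So is its norm from $L^p(\gamma)$ to $L^{p/(p-1)}(\gamma)$, for some $p\in(1,2)$.
\item[(d)] $P_\delta(x,E)\ge ce^{-C|x|^2}\gamma(E)^C$ for Borel sets $E$. The kernel $P_\delta$ has a unique invariant law $\pi^\vartheta$. This law is stationary for $X$, and satisfies $d\pi^\vartheta/d\mu\in H$ and $\int|x|^2d\pi^\vartheta\le C$.
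\end{enumerate}
\end{prop}

\begin{proof}
For $z\in J$, the map $x\mapsto x+\zeta(x)z$ differs from the identity by a $\frac12$-Lipschitz map, and changes $\Phi$ by a bounded amount.
Hence $\Jop$ has norm at most $C(J,R,K)\Lambda$ on every $L^p(\mu)$, and
\begin{equation}\label{dyson}
P_t=\sum_{k\ge0}\int_{t_0+\cdots+t_k=t}e^{t_0A}\Jop e^{t_1A}\cdots\Jop e^{t_kA}\,dt_1\cdots dt_k .
\end{equation}
The operator $A$ is self-adjoint and non-positive on $L^2(\mu)$. Integrating along the segment $[0,t]$ therefore gives (a).

The bounds in (b) hold for $e^{tA}$, by the spectral theorem and by the Bismut formula \citep{EL} respectively.
They pass to $P_t=e^{tA}+\int_0^te^{(t-s)A}\Jop P_s\,ds$.

By the min-max principle, the eigenvalues of $A$ are comparable to those of the Ornstein--Uhlenbeck operator, so $\operatorname{tr}e^{\delta A}\le C$.
For $t=\delta$, H\"older's inequality for Schatten norms bounds the trace norm of the integrand in \eqref{dyson} by $\omega^k\operatorname{tr}e^{\delta A}$.
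As a bounded perturbation of $\gamma$, the measure $\mu$ satisfies a uniform logarithmic Sobolev inequality \citep{HS}.
Hence $e^{tA}$ is a contraction from $L^p(\mu)$ to $L^q(\mu)$ when $q-1=e^{ct}(p-1)$ \citep{Gross}.
Applying this to each factor in \eqref{dyson}, starting from $p=1+e^{-c\delta/2}$, completes (c).

With probability $e^{-\delta\Lambda|J|}$ no jump is proposed before time $\delta$.
As $b(x)+x$ is bounded, Girsanov's theorem and the Cauchy--Schwarz inequality give $P_\delta(x,E)\ge cP^{\rm OU}_\delta(x,E)^2$, where $P^{\rm OU}$ has drift $-x$ and no jumps.
H\"older's inequality for the two Gaussian laws gives $P^{\rm OU}_\delta(x,E)\ge ce^{-C|x|^2}\gamma(E)^C$.
So $P_\delta$ is irreducible and has at most one invariant law.
It is compact and fixes the constants, so its adjoint on $L^2(\mu)$ fixes some real $v\ne0$.
The positive and negative parts of $v\mu$ are invariant, whence $v\mu$ is a multiple of an invariant law $\pi^\vartheta$.
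Uniqueness gives $\pi^\vartheta P_t=\pi^\vartheta$, and the moment bound follows from $L|x|^2\le C-|x|^2$.
\end{proof}

The next definition covers point estimators as well as posteriors under arbitrary priors, which may depend on $n$.

\begin{defn}
A \emph{procedure} is a sequence of Markov kernels $\Pi_n$ from the stationary sample $X_{0:n}:=(X_0,X_\delta,\ldots,X_{n\delta})$ to drift functions.
Its error at $\vartheta=(b,\nu)$ is
\[
\Err_n(\vartheta,r):=\E^\vartheta\,\Pi_n\big(\tilde b:\|\tilde b-b\|_\infty>r\mid X_{0:n}\big).
\]
A rate $r_n$ is \emph{attainable} on $\Theta$ if $\sup_{\vartheta\in\Theta}\Err_n(\vartheta,Cr_n)\to0$ for some procedure and some $C$.
\end{defn}

Let $\TV_n(\vartheta,\vartheta')$ be the total variation distance between the two laws of $X_{0:n}$.
Both lower bounds rest on Le Cam's inequality
\begin{equation}\label{lecam}
\Err_n(\vartheta,r)+\Err_n(\vartheta',r)\ge1-\TV_n(\vartheta,\vartheta')\qquad\text{if }|b(0)-b'(0)|>2r.
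\end{equation}
They therefore hold even for estimating the single value $b(0)$.

\section{The rate for state-independent jumps}\label{indep}

Let $\mathcal P_k$ be the real polynomials on $\R^d$ of degree at most $k$, and write $\|p\|_J:=\max_J|p|$.
The numbers $E_k:=\min\{\|p\|_J:p\in\mathcal P_k,\ p(0)=1\}$ are submultiplicative, so
\begin{equation}\label{siciak}
V:=\lim_{k\to\infty}\frac1k\log\frac1{E_k}=\sup_{k\ge1}\frac1k\log\frac1{E_k}
\end{equation}
exists. It is the logarithm of the extremal function of \citet{Siciak} at the origin.

For $p=\sum p_\alpha z^\alpha\in\mathcal P_k$ with $k\ge1$ we have
\begin{equation}\label{poly}
\|\nabla p\|_J\le Ck^2\|p\|_J,\qquad \|p\|_J\le Ck^d\|p\|_{L^2(J)},\qquad \sum_\alpha|p_\alpha|\le C^k\|p\|_J .
\end{equation}
The first bound is Markov's inequality on each parallelepiped.
It shows that $|p|\ge\|p\|_J/2$ on a subset of $J$ of volume at least $ck^{-2d}$, which gives the second.
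The third is the one-dimensional coefficient bound, applied in each variable on a cube inside $J$, and it implies $V<\infty$.
The polynomial $1-|z|^2/r_+^2$ shows that $V>0$.

\begin{thm}\label{thm_ind}
Fix $\delta>0$ and a regular set $J$, and let $a_n:=\log n/\log\log n$.
\begin{enumerate}
\item[(i)] If $\kappa<V$, then the rate $e^{-\kappa a_n}$ is attainable on $\Tind$.
\item[(ii)] If $\kappa>V$, then it is not. Moreover, for every procedure, the set of $\vartheta$ for which $\Err_n(\vartheta,e^{-\kappa a_n})\to0$ is meagre in $\Tind$.
\end{enumerate}
\end{thm}

Put $\sigma_T^2:=(1-e^{-2T})/2$ and $\Psi(u):=i\theta\cdot u+\int(e^{iu\cdot z}-1)m(z)\,dz$.
The variables $X_0$ and $Y_j:=X_{j\delta}-e^{-\delta}X_{(j-1)\delta}$, $1\le j\le n$, are independent.
Their characteristic functions are $\phi_\infty$ and $\phi_\delta$ respectively, where
\begin{equation}\label{cf}
\phi_T(u)=\exp\Big(-\frac{\sigma_T^2|u|^2}2+\int_0^T\Psi(e^{-s}u)\,ds\Big).
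\end{equation}
The following lemma reduces the lower bound to matching moments.

\begin{lem}\label{moments}
For $\vartheta,\vartheta'\in\Tind$ and multi-indices $\alpha\ne0$, let
\[
d_\alpha:=(\theta'-\theta)\cdot\nabla z^\alpha\big|_{z=0}+\int_Jz^\alpha(m'-m)(z)\,dz,
\qquad
\Sigma:=\sum_{\alpha\ne0}\frac{d_\alpha^2}{\alpha!\,\sigma_\delta^{2|\alpha|}} .
\]
Then $\TV_n(\vartheta,\vartheta')^2\le(n+1)\Sigma$.
\end{lem}

\begin{proof}
Fix $T\in\{\delta,\infty\}$, and let $\varphi$ be the $N(0,\sigma_T^2I)$ density.
At the parameter $(1-\tau)\vartheta+\tau\vartheta'$, the law \eqref{cf} has density $p_\tau=\varphi*\rho_\tau$ for a probability measure $\rho_\tau$.
The two exponents $\Psi$ differ by $\sum_{\alpha\ne0}d_\alpha(iu)^\alpha/\alpha!$.
Differentiating \eqref{cf} in $\tau$ therefore gives $\partial_\tau p_\tau=h*\rho_\tau$, where
\[
h=\sum_{\alpha\ne0}\frac{1-e^{-|\alpha|T}}{|\alpha|}\,\frac{d_\alpha}{\alpha!}\,(-\partial)^\alpha\varphi .
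\]
The functions $\partial^\alpha\varphi$ are orthogonal in $L^2(dx/\varphi)$, with squared norms $\alpha!\,\sigma_T^{-2|\alpha|}$, so $\int h^2/\varphi\le\Sigma$.
By the Cauchy--Schwarz inequality, $(h*\rho_\tau)^2\le p_\tau\cdot\{(h^2/\varphi)*\rho_\tau\}$.
Hence $\int(\partial_\tau p_\tau)^2/p_\tau\le\Sigma$, and so $\int(\sqrt{p_1}-\sqrt{p_0})^2\le\Sigma/4$.
The squared Hellinger distance is subadditive over independent coordinates, and dominates the squared total variation distance.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm_ind}]
We begin with (ii). By \eqref{siciak} and \eqref{poly}, every $p\in\mathcal P_k$ satisfies
\[
|\partial_1p(0)|\le e^{Vk}\|\partial_1p\|_J\le Ck^{d+2}e^{Vk}\|p\|_{L^2(J)} .
\]
The Riesz representation theorem and \eqref{poly} yield $g_k\in\mathcal P_k$ such that
\[
\int_Jp\,g_k=-\partial_1p(0)\quad\text{for all }p\in\mathcal P_k,\qquad\|g_k\|_J\le Ck^{2d+2}e^{Vk}.
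\]
Choose $\kappa'>V$ and $\eta>0$ with $(1+\eta)\kappa'<\kappa$, and let $k:=\lceil(1+\eta)a_n\rceil$.
Given $\vartheta=(\theta,m)$ with $|\theta|<1$ and $0<m<\Lambda$, put
\[
\vartheta_n:=\big(\theta+e^{-\kappa'k}\mathbf e_1,\ m+e^{-\kappa'k}g_k\big),
\]
where $\mathbf e_1$ is the first coordinate vector.
Then $\vartheta_n\to\vartheta$, and $\vartheta_n\in\Tind$ for large $n$.
For this pair, $d_\alpha=0$ when $|\alpha|\le k$, and $|d_\alpha|\le Cr_+^{|\alpha|}$ otherwise.
Lemma \ref{moments} gives
\[
\TV_n(\vartheta,\vartheta_n)^2\le(n+1)C^k/k!=n^{-\eta+o(1)} .
\]
With $r_n:=e^{-\kappa a_n}$ we have $e^{-\kappa'k}/r_n\to\infty$, so $r_n$ is not attainable, by \eqref{lecam}.

Now fix a procedure.
By Lemma \ref{moments}, the law of $X_{0:n}$ depends continuously on $\vartheta$ in total variation.
Fatou's lemma then shows that $\Err_n(\cdot,r_n)$ is lower semicontinuous, so the sets
\[
F_j:=\{\vartheta:\Err_n(\vartheta,r_n)\le1/3\text{ for all }n\ge j\}
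\]
are closed.
If $F_j$ had an interior point, it would have one with $|\theta|<1$ and $0<m<\Lambda$.
It would then contain both $\vartheta$ and $\vartheta_n$ for large $n$, contradicting \eqref{lecam}.
Hence $\bigcup_jF_j$ is meagre, which proves (ii).

For (i) it suffices to estimate $\theta_1$. Write $\phi=\phi_\delta$. By \eqref{cf},
\[
G(u):=\Psi(u)-\Psi(e^{-\delta}u)=\frac{u\cdot\nabla\phi(u)}{\phi(u)}+\sigma_\delta^2|u|^2,
\qquad
|\phi(u)|\ge\underline\phi(u):=e^{-2\delta\Lambda|J|-\sigma_\delta^2|u|^2/2}.
\]
Define $\hat G$ by substituting for $\phi$ the empirical characteristic function $\hat\phi$ of $Y_1,\ldots,Y_n$, with the quotient set to zero where $|\hat\phi|<\underline\phi/2$.
In either case
\[
|\hat G-G|\le2|u|\,\underline\phi^{-2}\big(|\nabla\hat\phi-\nabla\phi|+|\nabla\phi|\,|\hat\phi-\phi|\big).
\]
Since $\E|Y_1|^2\le C$ and $\sigma_\delta^2<1/2$, it follows that
\begin{equation}\label{Gerr}
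\E|\hat G(u)-G(u)|\le Cn^{-1/2}e^{|u|^2}.
\end{equation}

Let $p$ attain $E_k$, and let $q$ be the polynomial with $q(0)=0$ and $q(z)-q(e^{-\delta}z)=z_1p(z)$.
With $l:=\lceil k/\sqrt{\log k}\rceil$, put
\[
f(z):=q(z)\,e^{-|z|^2/16}\sum_{j=0}^l\frac{(|z|^2/16)^j}{j!}=\int F(u)e^{iu\cdot z}\,du,
\qquad
\hat\theta_1:=\re\int F\hat G .
\]
By \eqref{poly}, $f$ equals $e^{-|z|^2/16}$ times a polynomial of degree at most $k':=k+2l+1$, whose coefficients have absolute sum at most $C^k$.
Thus $F$ is the corresponding combination of derivatives of the $N(0,I/8)$ density $\varphi$.
As $\int\varphi e^{2|u|^2}<\infty$, the Cauchy--Schwarz inequality gives $\int|\partial^\alpha\varphi|e^{|u|^2}\le C(8^{|\alpha|}\alpha!)^{1/2}$.
By \eqref{Gerr},
\[
\E\Big|\int F(\hat G-G)\Big|\le n^{-1/2}C^k\sqrt{k'!}\,.
\]

The function $\tilde f(z):=f(z)-f(e^{-\delta}z)$ has $\tilde f(0)=0$ and $\nabla\tilde f(0)=\mathbf e_1$, so $\int FG=\theta_1+\int_J\tilde fm$.
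On $B(0,r_+)$ we have $|f-q|\le C^k/l!$, and $\log(l!)/k\to\infty$. Therefore
\[
\|\tilde f\|_J\le r_+E_k+2C^k/l!=e^{-(V+o(1))k}.
\]
Take $k:=\lfloor(1-\eta)a_n\rfloor$, where $\eta\in(0,1)$ and $(1-\eta)V>\kappa$.
Since $k'\sim k$, we obtain
\[
\E|\hat\theta_1-\theta_1|\le n^{-\eta/2+o(1)}+e^{-(V+o(1))k}=o(e^{-\kappa a_n})
\]
uniformly on $\Tind$. Markov's inequality completes the proof.
\end{proof}

\section{Rates for state-dependent jumps}\label{dep}

\begin{thm}\label{thm_dep}
Fix $\delta>0$ and a regular set $J$.
\begin{enumerate}
\item[(i)] Suppose that $0$ is interior to $\conv J$ and that $R$ exceeds a constant $R_0(J)$.
Then, for every $\Lambda>0$, there is $\kappa<\infty$ such that $(\log n)^{-\kappa}$ is not attainable on $\Tdep$.
This remains true on a countable subset of $\Tdep$ that satisfies Definition 1 of \citet{KSJ} with a uniform Lipschitz constant.
\item[(ii)] Suppose that $\omega\delta<\pi$, that no sum of between $1$ and $k$ elements of $J$ (repetitions allowed) is zero, and that $R\ge(k+1)r_+$.
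Then $(\log\log n/\log n)^k$ is attainable on $\Tdep$.
The last two conditions always hold for $k=1$.
\item[(iii)] Suppose that $\omega\delta<\pi$ and $0\notin\conv J$.
Then $\exp(-c\sqrt{\log n})$ is attainable on $\Tdep$ for some $c>0$.
\end{enumerate}
\end{thm}

\begin{rmk}
By Proposition \ref{reg}, the condition $\omega\delta<\pi$ holds when $\Lambda\delta$ is small in terms of $J$, $R$ and $K$.
Part (ii) shows that the drift is then identifiable, so the lower bound in (i) is not caused by aliasing.
Any prior that charges each point of the countable set in (i) satisfies the hypotheses of Theorem 1 of \citet{KSJ}.
\end{rmk}

\subsection{The lower bound}

We construct two generators, indexed by a large integer $N$, whose drifts differ by a power of $1/N$ and whose transition operators differ by an exponentially small amount.
Call a quantity \emph{moderate} if it is $O(N^C)$ for some $C$, and \emph{negligible} if it is $O(e^{-cN})$ for some $c>0$.
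These bounds are always uniform in the remaining indices, in the times considered, and in functions $f$ in the unit ball of $H$.
A \emph{Gevrey} function is a compactly supported function $g$, not depending on $N$, with $\|\partial^\alpha g\|_\infty\le C^{|\alpha|+1}(|\alpha|!)^2$ for all $\alpha$.
This class contains cut-off functions.

\subsubsection*{A graph of permitted jumps}

The set $J$ is the closure of its interior $J^\circ$.
The hypothesis of (i) therefore gives $\sum\lambda_iz_i=0$ for some $z_i\in J^\circ$ and $\lambda_i>0$.
After slightly rescaling the $z_i$ we may take the $\lambda_i$ rational, so $0$ is a sum of elements of $J^\circ$.
Such sums form an open additive semigroup containing $0$, and hence exhaust $\R^d$.

Choose $z_0\in J^\circ$ and an integer $l\ge1$ with $(1+1/l)z_0\in J^\circ$. Put
\[
v_i:=\frac{l+1-i}l\,z_0\quad(1\le i\le l+1),\qquad w_i:=-\frac il\,z_0\quad(0\le i\le l),
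\]
so that $v_{l+1}=w_0=0$.
For $1\le i\le l$, choose an \emph{inward} path from $v_i$ to $0$ and an \emph{outward} path from $0$ to $w_i$, with all steps in $J^\circ$.
By perturbing the intermediate points, we arrange that the paths are self-avoiding and meet only at $0$.
They form a tree with root $0$, in which $\bar p$ denotes the parent of a vertex $p\ne0$.

An \emph{edge} $p\to p'$ is a directed step of one of these paths, or one of the pairs
\begin{equation}\label{zigzag}
w_i\to v_{i+1}\quad(0\le i\le l),\qquad w_i\to v_i\quad(1\le i\le l).
\end{equation}
Every edge has $p'-p\in J^\circ$.
Fix a $1$-Lipschitz Gevrey function $m_0$, supported in $J^\circ$, with $0\le m_0\le\Lambda/2$, which is a positive constant on an open neighbourhood $O$ of all these differences.
Let $Q_0$ be a small open cube centred at $0$, such that the cubes $Q_p:=p+Q_0$ are disjoint and $\overline{Q_{p'}}-\overline{Q_p}\subset O$ for every edge.
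Choose $R_0$ so that all the cubes lie in $B(0,R_0/2-2r_+)$.

Let $b_0(x)$ equal $0$ for $|x|\le R/2$, equal $-(2|x|-R)x/|x|$ for $R/2\le|x|\le R$, and equal $-x$ otherwise.
This is a $2$-Lipschitz gradient field, so $b_0$ and $m_0$ define an element of $\Tdep$, with generator $L_0$.
In this subsection, inner products and adjoints refer to its measure $\mu$, rescaled to coincide with Lebesgue measure on $B(0,R/2)$.
With $\lambda_0:=\int m_0$ and $\check m_0(z):=m_0(-z)$, we have on every cube
\begin{equation}\label{local}
L_0u=\tfrac12\Delta u-\lambda_0u+\check m_0*u,\qquad L_0^*u=\tfrac12\Delta u-\lambda_0u+m_0*u .
\end{equation}
These convolutions only involve values of $u$ in $B(0,R/2)$.

Write $(g\otimes h)u:=g\langle h,u\rangle$.
Call an operator \emph{admissible} if it is a sum of moderately many terms $g\otimes h$ such that
\begin{itemize}
\item $g\in C_c^\infty(Q_p)$ and $h\in C_c^\infty(Q_{p'})$ for some edge $p\to p'$;
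\item $\int h=0$, and $g$ and $h$ have moderate $C^3$ norms.
\end{itemize}
Adding such a term to the generator amounts to adding $g(x)h(x+z)$ to $m(x,z)$.

\begin{lem}\label{admissible}
Let $T$ be admissible and let $\varepsilon=N^{-C}$, with $C$ large enough.
For large $N$, the operator $L_0+\varepsilon T$ is the generator of an element of $\Tdep$ with $m_0/2\le m\le2m_0$.
It has a representation \eqref{sde} with $M(dz)=m_0(z)\,dz$ and $c(x,z)=\zeta(x)c_1(x,z)$, where $c_1(x,0)=0$ and $c_1(x,z)-z\to0$ in $C^1$.
The same holds for a sum of two such perturbations.
\end{lem}

\begin{proof}
Each $h$ has integral zero. Integrating in one variable at a time, we can write it as the divergence of a vector field in $C_c^\infty(Q_{p'})$ with moderate $C^3$ norm.
Hence $m-m_0=\dv_zU$, where $U(x,z)$ is supported in $\{z\in O\}$ and tends to zero in $C^3$.
This proves the first claim.
For the second, we follow \citet{Moser}.
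The densities $m_\tau:=m_0+\tau\dv_zU$, $0\le\tau\le1$, solve the continuity equation in $z$ with velocity $-U/m_\tau$, taken to be zero off $O$.
This velocity tends to zero in $C^2$, and its time-one flow is the required map $c_1(x,\cdot)$.
\end{proof}

\subsubsection*{The first generator}

Fix even Gevrey functions $\chi$ and $\eta$ such that $\chi$ is supported in $Q_0$ and equals $1$ on $\frac12Q_0$, while $\eta$ is supported in $\frac14Q_0$, with $\int\eta=1$ and $\eta(0)>0$.
The drift perturbation that we shall hide is
\[
\beta:=\nabla(x_1\eta),\qquad D:=\beta\cdot\nabla .
\]
Let $\{\mathsf e_a\}$ be those members of the real orthonormal trigonometric basis of $L^2(Q_0)$ whose frequency has norm at most $N^4$, and let $\mathsf P_N$ be the projection onto their span. Put
\[
\ell_a:=-\dv(\beta\mathsf e_a),\qquad\ell_a^*:=\chi\mathsf e_a,\qquad D_N:=\sum_a\ell_a^*\otimes\ell_a=\chi\mathsf P_ND .
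\]

We attach to each vertex a finite family of test functions, called \emph{probes}.
At the root, the probes are the $\ell_a$ for inward paths and the $\ell_a^*$ for outward paths.
Let $p\ne0$, and list the probes at $\bar p$ as $\ell^0,\ldots,\ell^{I-1}$.
Assign to $\ell^i$ the frequencies
\[
\Xi(\ell^i):=\{N^4(Ij+i):j=N^3,\ldots,N^5\}.
\]
These are disjoint sets of positive multiples of $N^4$.
For each such frequency $\xi$ define
\[
\psi_{p,\xi}(x):=\chi(x-p)\sin(\xi(x_1-p_1)),\qquad\ell_{p,\xi}(x):=\eta(x-p)\sin(\xi(x_1-p_1)).
\]
The probes at $p$ are the functions $\ell_{p,\xi}$. Finally, set
\[
T_p:=\sum_{\ell\text{ at }\bar p}\ \sum_{\xi\in\Xi(\ell)}\psi_{p,\xi}\otimes\ell,
\qquad
T:=\sum_{p\ne0\text{ inward}}T_p+\sum_{p\ne0\text{ outward}}T_p^* .
\]
The tree is fixed, so all frequencies and numbers of probes are moderate.
The functions $\ell_a$, $\ell_{p,\xi}$ and $\psi_{p,\xi}$ have integral zero, so $T$ is admissible.
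Our first generator is
\[
L:=L_0+\varepsilon T,
\]
with $\varepsilon$ as in Lemma \ref{admissible}. Denote its semigroup by $P_t$.

Say that a function $w$ is \emph{tame} in an open cube $Q$ if, on each fixed closed cube $E\subset Q$, it can be written as $w_1+w_2$, where
\[
\max_{|\alpha|\le N}N^{-3|\alpha|}\sup_E|\partial^\alpha w_1|\ \text{ is moderate},\qquad\|w_2\|_{H^1(E)}\ \text{ is negligible}.
\]
Let $w$ be tame in $Q$, and let $g$ be a Gevrey function supported in $Q$.
By the Leibniz rule, the derivatives of $gw_1$ and $g\nabla w_1$ of order $j<N$ are bounded by a moderate multiple of $(2N^3)^j$.
Integrating by parts $N-1$ times shows that
\begin{gather}
\int gw\,e^{i\xi x_1}dx\ \text{ is negligible for }|\xi|\ge N^4,\label{T1}\\
(1-\mathsf P_N)(gw)\ \text{ and }\ (1-\mathsf P_N)(g\nabla w)\ \text{ are negligible in }L^2(Q_0),\text{ if }Q=Q_0.\label{T2}
\end{gather}

\begin{lem}\label{tame}
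Let $Q$ be a fixed open cube, let $\sigma$ be a fixed positive multiple of $1/N$, and let $\tilde m\in\{m_0,\check m_0\}$.
Suppose that $w\in C([t-\sigma,t];L^2(Q))$ solves
\[
\partial_\tau w=\tfrac12\Delta w-\lambda_0w+\tilde m*v+F\quad\text{in }(t-\sigma,t)\times Q,
\]
where $\|w(\tau)\|_{L^2(Q)}$ and $\|v(\tau)\|_{L^2(\R^d)}$ are moderate and $\|F(\tau)\|_{L^2(Q)}$ is negligible.
Then $w(t)$ is tame in $Q$.
\end{lem}

\begin{proof}
Extend $F$ by zero, and subtract from $w$ the Duhamel integrals of $\tilde m*v$ and $F$ for the operator $\frac12\Delta-\lambda_0$ on $\R^d$.
The first integral is the convolution of the Gevrey function $\tilde m$ with a function of moderate $L^2$ norm, so it obeys the bound required of $w_1$.
The second is negligible in $H^1(\R^d)$.

The remainder, multiplied by $e^{\lambda_0(\tau-t)}$, solves the heat equation and has moderate $L^2$ norm.
It is therefore moderate in supremum norm on $[t-\sigma/2,t]\times E'$, for any fixed closed cube $E'\subset Q$.
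Now apply the interior gradient estimate on $N$ nested cylinders, with parabolic spacing $\sqrt\sigma/(2N)$.
Each derivative costs a factor $CN/\sqrt\sigma$, which is at most $N^3$ for large $N$.
\end{proof}

The next lemma is the key step.
It says that the solution near $0$ can be read from its values near $v_i$, with moderate amplification and negligible error.
From now on, $s:=\delta/N$.

\begin{lem}\label{read}
The functions $P_sf$ and $P_s^*f$ are tame in $Q_0$.
For each $a$ and $1\le i\le l$ there are linear combinations $\phi_{a,i}$ of the probes at $v_i$, and $\phi_{a,i}^*$ of the probes at $w_i$, with moderate coefficients not depending on $f$, such that
\[
\langle\phi_{a,i}-\ell_a,P_sf\rangle\quad\text{and}\quad\langle\phi_{a,i}^*-\ell_a^*,P_s^*f\rangle\quad\text{are negligible.}
\]
\end{lem}

\begin{proof}
Passing to adjoints exchanges inward and outward paths in the definition of $T$, and exchanges $m_0$ and $\check m_0$ in \eqref{local}.
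It is therefore enough to treat $u(t):=P_tf$.

\emph{Step 1: tameness at the root.}
Let $j_*$ be the depth of the tree, and put $\sigma:=s/(j_*+1)$.
We claim that if $p$ is the root or an outward vertex, of depth $j$, then $u(t)$ is tame in $Q_p$ for $t\in[s-j\sigma,s]$.
On $Q_p$, the function $Tu$ is a sum of terms $\ell\,\langle\psi_{p',\xi},u\rangle$, where $p'$ is an outward child of $p$.
If $p$ is a leaf, there are no such terms.
Otherwise, by downward induction on the depth and \eqref{T1}, they are negligible on $[s-(j+1)\sigma,s]$.
Lemma \ref{tame} with $F=\varepsilon Tu$ proves the claim.

\emph{Step 2: what the probes at an inward vertex measure.}
Let $p\ne0$ be inward.
For a probe $\ell$ at $\bar p$ and $\xi\in\Xi(\ell)$, put
\[
h_\ell(t):=\langle\ell,u(t)\rangle,\qquad\lambda_\xi:=\lambda_0+\xi^2/2,\qquad
y_\xi(t):=\int_{s/2}^te^{-\lambda_\xi(t-\tau)}h_\ell(\tau)\,d\tau .
\]
On $p+\frac12Q_0$ we have $Tu=\sum_\ell\sum_{\xi\in\Xi(\ell)}h_\ell\sin(\xi(x_1-p_1))$.
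Hence
\[
u-\varepsilon\sum_\xi y_\xi\sin(\xi(x_1-p_1))
\]
satisfies the hypotheses of Lemma \ref{tame} in that cube, on $[s/2,s]$ and with $F=0$.
Test it at time $s$ against $\ell_{p,\xi}$, and use \eqref{T1}.
The Fourier transform of $\eta$ equals $1$ at zero and is negligible at non-zero multiples of $N^4\mathbf e_1$, so
\begin{equation}\label{probe}
\langle\ell_{p,\xi},u(s)\rangle=\tfrac12\varepsilon\,y_\xi(s)+\text{negligible}.
\end{equation}

\emph{Step 3: removing the time average.}
By Proposition \ref{reg}(a) and Cauchy's estimates on discs of radius $s/4$, the quantity $N^{-3k}|h_\ell^{(k)}|$ is moderate on $[s/2,s]$, uniformly in $k\le N$.
Since $\lambda_\xi\ge N^8/2$, integrating by parts $N$ times gives
\begin{equation}\label{taylor}
\lambda_\xi\,y_\xi(s)=q_\ell(1/\lambda_\xi)+\text{negligible},\qquad q_\ell(x):=\sum_{k<N}h_\ell^{(k)}(s)(-x)^k .
\end{equation}
We recover $q_\ell(0)=h_\ell(s)$ by a form of Richardson extrapolation.

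Let $x_*$ be the largest of the nodes $1/\lambda_\xi$, $\xi\in\Xi(\ell)$.
Consecutive nodes have ratio at most $(1+N^{-3})^2$, and the smallest node is at most $CN^{-4}x_*$.
So every point of $[0,x_*]$ is within $3N^{-3}x_*$ of a node.
For a polynomial $q$ of degree less than $N$, Markov's inequality bounds $|q'|$ on this interval by $2N^2x_*^{-1}\max_{[0,x_*]}|q|$.
For large $N$ it follows that $|q(0)|\le2\max_\xi|q(1/\lambda_\xi)|$.
By the Hahn--Banach theorem there are weights $c_\xi$, with $\sum|c_\xi|\le2$, such that $q(0)=\sum c_\xi q(1/\lambda_\xi)$ for all such $q$.
Combining this with \eqref{probe} and \eqref{taylor} gives
\[
\langle\ell,u(s)\rangle=\sum_{\xi\in\Xi(\ell)}\frac{2c_\xi\lambda_\xi}\varepsilon\,\langle\ell_{p,\xi},u(s)\rangle+\text{negligible}.
\]
The coefficients are moderate and do not depend on $f$.
Applying this identity at each of the finitely many vertices between $0$ and $v_i$ produces $\phi_{a,i}$.
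\end{proof}

\subsubsection*{The second generator}

\begin{proof}[Proof of Theorem \ref{thm_dep}(i)]
Set $\phi_{a,0}=\phi_{a,l+1}:=\ell_a$ and $\phi_{a,0}^*:=\ell_a^*$, and define
\begin{equation}\label{S}
S:=D-D_N+\sum_a\sum_{i=0}^l\phi_{a,i}^*\otimes(\phi_{a,i}-\phi_{a,i+1}).
\end{equation}
The terms $\phi_{a,0}^*\otimes\phi_{a,0}$ cancel $-D_N$, and every other tensor product belongs to one of the edges \eqref{zigzag}.
Thus $S-D$ is admissible.
Take $\varepsilon':=N^{-C'}$, with $C'$ so large that Lemma \ref{admissible} applies and $\|\varepsilon'S\|_{H^1\to H}\le1$.
For large $N$,
\[
L':=L+\varepsilon'S
\]
is the generator of an element $\vartheta'\in\Tdep$ with drift $b_0+\varepsilon'\beta$.
Let $\vartheta$ be the element with generator $L$.
By Lemma \ref{admissible}, these elements, for all large $N$, satisfy Definition 1 of \citet{KSJ} with a uniform Lipschitz constant.

We claim that
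\begin{equation}\label{invisible}
\|SP_s\|_{H\to H}\quad\text{and}\quad\|P_sS\|_{H^1\to H}\quad\text{are negligible.}
\end{equation}
For the first norm, $(D-D_N)P_sf=\chi(1-\mathsf P_N)DP_sf$ is negligible by \eqref{T2}, and so is each $\langle\phi_{a,i}-\phi_{a,i+1},P_sf\rangle$ by Lemma \ref{read}.
For the second, let $\|g\|_{H^1}\le1$ and $u^*:=P_s^*f$.
Then
\[
\langle(D-D_N)g,u^*\rangle=\langle Dg,(1-\mathsf P_N)(\chi u^*)\rangle
\]
is negligible by \eqref{T2}.
By Lemma \ref{read}, the rest of $\langle Sg,u^*\rangle$ differs negligibly from
\[
\sum_a\langle\ell_a^*,u^*\rangle\sum_{i=0}^l\langle\phi_{a,i}-\phi_{a,i+1},g\rangle,
\]
and the inner sum telescopes to zero. This proves \eqref{invisible}.

Iterating Duhamel's formula gives
\[
P'_\delta-P_\delta=\sum_{k\ge1}\int_{t_0+\cdots+t_k=\delta}P_{t_0}(\varepsilon'SP_{t_1})\cdots(\varepsilon'SP_{t_k})\,dt_1\cdots dt_k .
\]
By Proposition \ref{reg}(b), the integrand has norm at most $C^k(t_1\cdots t_k)^{-1/2}$, whose integral is at most $C^k/\Gamma(1+k/2)$.
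The sum over $k\ge N$ is therefore negligible.
If $k<N$, then some $t_j\ge s$.
By the semigroup property, the bound on the integrand then gains a negligible factor, from the first part of \eqref{invisible} if $j\ge1$ and from the second part if $j=0$.
Hence $\|P'_\delta-P_\delta\|_{H\to H}$ is negligible.
The squared Hilbert--Schmidt norm is at most the product of the operator and trace norms, so $\|P'_\delta-P_\delta\|_{\rm HS}$ is negligible too, by Proposition \ref{reg}(c).

Next we compare the stationary laws.
Both $P_\delta$ and $P'_\delta$ converge in norm to the compact operator $P^0:=e^{\delta L_0}$.
Let $v$ be the $\mu$-density of either stationary law, rescaled to have norm one. Then $v=(P^0)^*v+o(1)$.
By compactness, every subsequence has a further subsequence converging in $H$ to a non-negative fixed point of $(P^0)^*$ of norm one.
This fixed point is unique by Proposition \ref{reg}(d).
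So the densities of $\pi^\vartheta$ and $\pi^{\vartheta'}$ converge in $H$ to the same limit.

Changing one transition at a time, and using stationarity and the Cauchy--Schwarz inequality, we obtain
\begin{align*}
\TV_n(\vartheta,\vartheta')&\le\TV(\pi^\vartheta,\pi^{\vartheta'})+n\int\TV\big(P_\delta(x,\cdot),P'_\delta(x,\cdot)\big)\,\pi^\vartheta(dx)\\
&\le o(1)+Cn\,\|P'_\delta-P_\delta\|_{\rm HS}.
\end{align*}
This tends to zero for $N=\lceil(\log n)^2\rceil$.
The two drifts differ at $0$ by $\eta(0)N^{-C'}$, so \eqref{lecam} proves (i) for any $\kappa>2C'$.
\end{proof}

\subsection{The upper bounds}

The upper bounds require three steps: estimating $P_\delta$, passing from $P_\delta$ to $P_t$ for small $t$, and reading the drift from $P_t$.
The first step uses a minimum distance estimator in the manner of \citet{Yatracos}.

\begin{lem}\label{estimate}
There are $a>0$ and an estimator $\hat\vartheta\in\Tdep$, with semigroup $\hat P_t$, such that
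\[
\sup_{\vartheta\in\Tdep}\Prb^\vartheta\big(\|\hat P_\delta-P_\delta\|_{H\to H}>n^{-a}\big)\to0 .
\]
\end{lem}

\begin{proof}
For two parameters, let $d_{\vartheta',\vartheta''}(x)\in[0,2]$ be the variation norm of $P'_\delta(x,\cdot)-P''_\delta(x,\cdot)$.
By Duhamel's formula and Proposition \ref{reg}(b), it is at most $C(\|b'-b''\|_\infty+\|m'-m''\|_\infty)$.
The entropy bound for Lipschitz functions thus provides an $\epsilon$-net $\mathcal N\subset\Tdep$ for the distance $\sup_xd_{\vartheta',\vartheta''}(x)$, with $\log|\mathcal N|\le C\epsilon^{-2d}$.
Take $\epsilon:=n^{-1/(2d+3)}$, so that $\log|\mathcal N|=o(n\epsilon^2)$.

For each pair in $\mathcal N$, let $f(x,y)$ be the sign of the difference of the two transition densities.
Let $\hat\vartheta$ minimise over $\vartheta'\in\mathcal N$ the contrast
\[
\max_f\Big|\frac1n\sum_{j=0}^{n-1}\Big\{f(X_{j\delta},X_{(j+1)\delta})-\int f(X_{j\delta},y)\,P'_\delta(X_{j\delta},dy)\Big\}\Big| .
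\]
The statements that follow hold with probability tending to one, uniformly in $\vartheta$.

By the Azuma--Hoeffding inequality and a union bound, the contrast at the true $\vartheta$ is at most $\epsilon$.
It is then at most $2\epsilon$ at a nearest net point $\bar\vartheta$, and hence also at $\hat\vartheta$.
Using the function $f$ of this pair, we see that $g:=d_{\hat\vartheta,\bar\vartheta}$ satisfies $n^{-1}\sum_{j<n}g(X_{j\delta})\le4\epsilon$.
A second application of the same inequality, to the functions $d_{\vartheta',\vartheta''}$ of all pairs in $\mathcal N$, gives
\[
\frac1n\sum_{j<n}P_\delta g(X_{j\delta})\le6\epsilon .
\]
By the moment bound in Proposition \ref{reg}(d), at least half of these observations have $|X_{j\delta}|^2\le\sqrt{\log n}$.
Put $\bar g:=\int g\,d\gamma$.
Since $\gamma(g\ge\bar g/2)\ge\bar g/4$, Proposition \ref{reg}(d) also gives $P_\delta g(x)\ge ce^{-C|x|^2}\bar g^{\,C}$.
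Consequently $\bar g\le n^{-c}$.

The norm of $\hat P_\delta-P_\delta$ from $L^\infty$ to $L^1(\gamma)$ is at most $\bar g+\epsilon$.
Riesz--Thorin interpolation with Proposition \ref{reg}(c) bounds its norm on $H$ by $C(\bar g+\epsilon)^{1-p/2}$.
\end{proof}

The second step uses the integral formula for fractional powers of \citet{Bal}.
We derive it directly, to check that it returns $P_t$ rather than another root of $P_\delta$.

\begin{lem}\label{powers}
Suppose that $\omega\delta<\pi$, and that two elements of $\Tdep$ satisfy $\|P_\delta-P'_\delta\|_{H\to H}\le\epsilon\le1$. Then, for $0<t\le\delta/2$,
\[
\|P_t-P'_t\|_{H\to H}+\|\partial_t(P_t-P'_t)\|_{H\to H}\le Ct^{-2}\epsilon^{t/(16\delta)} .
\]
\end{lem}

\begin{proof}
For $0<\sigma<1$ define
\[
G(\lambda):=\frac1{2i}\int_{\re z=\sigma}\frac{\lambda^{-z}P_{\delta z}}{\sin\pi z}\,dz .
\]
We have $|\sin\pi(\sigma+iy)|\ge\sin(\pi\sigma)\cosh(\pi y)$.
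By Proposition \ref{reg}(a), the function $G$ is therefore holomorphic for $|\arg\lambda|<\pi-\omega\delta$, does not depend on $\sigma$, and satisfies
\begin{equation}\label{Gbound}
\|G(\lambda)\|\le C\lambda^{-\sigma}/\sin(\pi\sigma),\qquad\lambda>0 .
\end{equation}
For large $\lambda>0$, moving the contour to the right gives
\[
G(\lambda)=\sum_{j\ge1}(-1)^{j-1}\lambda^{-j}P_\delta^j=P_\delta(\lambda+P_\delta)^{-1}.
\]
By analytic continuation, $\lambda(\lambda+P_\delta)^{-1}=1-G(\lambda)$ for all $\lambda>0$.
Define $\tilde G$ from $P'$ in the same way.
The resolvent identity and \eqref{Gbound} with $\sigma=1/2$ give
\begin{equation}\label{resolvent}
\|G-\tilde G\|=\lambda^{-1}\|(1-\tilde G)(P_\delta-P'_\delta)(1-G)\|\le C\epsilon(\lambda^{-1}+\lambda^{-2}).
\end{equation}
By Mellin inversion,
\[
P_{\delta z}-P'_{\delta z}=\frac{\sin\pi z}\pi\int_0^\infty\lambda^{z-1}\{G(\lambda)-\tilde G(\lambda)\}\,d\lambda,\qquad0<\re z<1 .
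\]
Let $\alpha:=t/\delta$ and $|z-\alpha|\le\alpha/2$.
Use \eqref{Gbound} with $\sigma=\alpha/4$ for $\lambda\le\epsilon^{1/4}$, and \eqref{resolvent} for larger $\lambda$.
This bounds the norm of the left-hand side by $C\alpha(\alpha^{-2}\epsilon^{\alpha/16}+\epsilon^{1/2})$.
Cauchy's estimate for the derivative completes the proof.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm_dep}(ii) and (iii)]
By Lemma \ref{estimate}, it suffices to bound $\|b-b'\|_\infty$ for two elements of $\Tdep$ with $\|P_\delta-P'_\delta\|_{H\to H}\le n^{-a}$.
Choose $x_0\in B(0,R)$ and a unit vector $v$ with $(b-b')(x_0)=\|b-b'\|_\infty v$.
Fix a small $\varrho\le r_-/4$, depending only on $J$.
Let $h_0$ be a translate of a fixed smooth function, supported in $B(x_0,\varrho)$ and equal to $1$ on $B(x_0,\varrho/2)$, and put $h_1(x):=h_0(x)\,v\cdot(x-x_0)$.

By Proposition \ref{reg}(b), the function $P_th_j-h_j=\int_0^tP_\tau Lh_j\,d\tau$ is bounded by $Ct$, and its gradient by $C\sqrt t$.
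For a given small $t$, put
\[
h:=h_1-\frac{P_th_1(x_0)}{P_th_0(x_0)}\,h_0,\qquad u:=P_th .
\]
Then $u(x_0)=0$, and $|\nabla u-v|\le1/2$ on $B(x_0,\varrho/2)$. Moreover,
\begin{equation}\label{identity}
(L-L')u=\{\partial_t(P_t-P'_t)\}h-L'(P_t-P'_t)h .
\end{equation}

Integrate \eqref{identity} against a standard mollifier supported in $B(x_0,\rho)$, where $\rho\le\varrho/2$.
On that ball $\zeta=1$ and $|u|\le C\rho$, and the left-hand side equals
\[
(b-b')\cdot\nabla u+\int_J\{u(x+z)-u(x)\}(m-m')(x,z)\,dz .
\]
This is at least $\frac12\|b-b'\|_\infty-C\rho-C\,\mathrm{ret}(t)$, where
\[
\mathrm{ret}(t):=\sup\big\{P_t(x+z,B(x_0,\varrho)):|x-x_0|\le\varrho,\ z\in J\big\}
\]
measures the probability of returning after a jump.
On the right-hand side of \eqref{identity}, move the spatial derivatives onto the mollifier and apply Lemma \ref{powers}. We obtain
\begin{equation}\label{stability}
\|b-b'\|_\infty\le C\big\{\rho+\mathrm{ret}(t)+\rho^{-d-2}\,t^{-2}\,n^{-at/(16\delta)}\big\}.
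\end{equation}

For (ii), choose $\varrho$ so that every sum of between $1$ and $k$ elements of $J$ has norm at least $4\varrho$.
Consider a path started at $x+z$.
As long as it has made fewer than $k$ jumps and its continuous displacement has not exceeded $\varrho$, it stays in $B(0,2R)$, where $\zeta=1$ and $b$ is bounded, and it avoids $B(x_0,\varrho)$.
Hence $\mathrm{ret}(t)\le Ct^k+Ce^{-c/t}$.
Taking $\rho=t^k$ and $t=C''\log\log n/\log n$ in \eqref{stability}, with $C''$ large, proves (ii).

For (iii), choose a unit vector $\mathbf n$ and $\varrho$ such that $\mathbf n\cdot z\ge4\varrho$ on $J$.
Every jump increases $\mathbf n\cdot X$, and $b(x)+x$ is bounded, so
\[
\mathbf n\cdot X_t\ge e^{-t}\,\mathbf n\cdot X_0-Ct+\int_0^te^{-(t-\tau)}\,\mathbf n\cdot dW_\tau .
\]
The starting point $X_0=x+z$ is bounded and satisfies $\mathbf n\cdot(X_0-x_0)\ge3\varrho$.
A Gaussian tail bound gives $\mathrm{ret}(t)\le Ce^{-c/t}$.
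Taking $t=(\log n)^{-1/2}$ and $\rho=\exp(-c'\sqrt{\log n})$ in \eqref{stability}, with $c'$ small, proves (iii).
\end{proof}

\section{Example jump sets}\label{examples}

In the statements about $\Tdep$ below, we assume that $R$ is large enough and that $\omega\delta<\pi$.

\subsection{Intervals}

Let $d=1$ and $J=[r_-,r_+]$. The Chebyshev polynomials of this interval are extremal in \eqref{siciak}, so
\[
V=\log\frac{\sqrt{r_+}+\sqrt{r_-}}{\sqrt{r_+}-\sqrt{r_-}} .
\]
Jumps cannot cancel, and $\exp(-c\sqrt{\log n})$ is attainable on $\Tdep$.

For a general regular $J\subset\R$, the origin is never on the boundary of $\conv J$.
Theorem \ref{thm_dep} therefore gives a complete dichotomy in one dimension:
\emph{a rate faster than every power of $1/\log n$ is attainable on $\Tdep$ if and only if all elements of $J$ have the same sign.}

\subsection{Spherical shells}

Let $J=\{z\in\R^d:r_-\le|z|\le r_+\}$.
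Averaging over the orthogonal group reduces \eqref{siciak} to polynomials in $|z|^2$, so in every dimension
\[
V=\frac12\log\frac{r_++r_-}{r_+-r_-} .
\]
The rate on $\Tind$ is faster than every power of $1/\log n$, whereas the rate on $\Tdep$ lies between two such powers.

\subsection{Long cycles}

Let $J=[-2,-1]\cup[2k,2k+1]$.
The origin is interior to $\conv J$, but no sum of between $1$ and $k$ elements of $J$ vanishes.
By Theorem \ref{thm_dep}(ii), the exponent $\kappa$ in Theorem \ref{thm_dep}(i) must be at least $k$.
It therefore cannot be chosen independently of $J$.

\section{Discussion}\label{discussion}

The consistency theorem of \citet{KSJ} is stated in terms of $P_\delta$, and Lemma \ref{estimate} shows that this operator can be learned at a polynomial rate on $\Tdep$.
Our lower bounds show that no choice of prior gives such a rate for the drift in the generality of that theorem.
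The obstruction is already present when the drift has a single unknown vector parameter.
When the jump law depends on the state and jumps can cancel, only logarithmic rates remain.

Several questions are left open.
Theorem \ref{thm_ind} identifies the leading constant in the exponent, but the powers of $\log n$ in Theorem \ref{thm_dep}(i) and (ii) are not shown to match.
We have not proved a lower bound to accompany Theorem \ref{thm_dep}(iii).
For $d\ge2$ and $0$ on the boundary of $\conv J$, we only have the upper bounds of part (ii).
Our upper bounds are attained by frequentist estimators, and we have not shown that any posterior attains them.

Finally, the upper bounds on $\Tdep$ use the gradient form of the drift, the damping of distant jumps, and the condition $\omega\delta<\pi$.
These assumptions allow $P_t$ to be recovered stably from $P_\delta$.
The minimax lower bounds carry over to every larger parameter space.

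\end{document}
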